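# Strong Convergence of Iterative Algorithms with Non-Euclidean Kernels for Mixed-Equilibrium Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

We study the scheme of Gao and Guo (2008) for finding a common solution, assumed to exist, of a mixed-equilibrium problem, finitely many nonexpansive fixed-point problems, and a variational inequality for a $\mu$-Lipschitzian relaxed $(u,v)$-cocoercive mapping $B$. Their hypotheses on the kernel reduce the auxiliary problem to the Euclidean resolvent. We allow any strictly monotone kernel for which the iterates exist, and measure it by an angle with sine $\sigma$. Put $m=v-u\mu^2$. If $m>\mu\sigma$ and the other parameters satisfy standard conditions, the unchanged scheme converges strongly for steps $s$ bounded away from zero with $\mu^2s^2-2ms+\sigma^2\le0$. The earlier range is the case $\sigma=0$. For each kernel, every positive step violating this inequality admits a counterexample, provided that the dimension is at least two and $|m|\le\mu$. After two half-space corrections, and under uniformity conditions on the kernel, the scheme converges for every monotone Lipschitzian $B$, hence for all $m\ge0$. In infinite dimensions, no deterministic method achieves this if it sees the kernel and the equilibrium problem only through the resolvent, and no deterministic method based on values of $B$ covers a class with $m<0$.

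## 1. Introduction and preliminaries

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed, and convex, and $P_C$ is the metric projection. For $B:C\to H$, we write $\mathrm{VI}(C,B)$ for the set of $p\in C$ with

$$\langle Bp,z-p\rangle\ge0\quad\forall z\in C.\tag{1.1}$$

For each $s>0$, this is the fixed-point set of $P_C(I-sB)$. The projection satisfies

$$\|P_Cx-P_Cy\|^2\le\|x-y\|^2-\|(x-y)-(P_Cx-P_Cy)\|^2.\tag{1.2}$$

We use the following notions. The assumptions in (2)–(5) are in force in the whole paper.

(1) For $u,v>0$, the mapping $B$ is *relaxed $(u,v)$-cocoercive* if

$$\langle Bx-By,x-y\rangle\ge-u\|Bx-By\|^2+v\|x-y\|^2\quad\forall x,y\in C.\tag{1.3}$$

If $B$ is also $\mu$-Lipschitzian, with $\mu>0$, then

$$\langle Bx-By,x-y\rangle\ge m\|x-y\|^2,\qquad m:=v-u\mu^2.\tag{1.4}$$

(2) $f:H\to H$ is a contraction with coefficient $\alpha\in(0,1)$, $A$ is a bounded linear operator with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, and $0<\gamma<\bar\gamma/\alpha$.

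(3) $T_1,\dots,T_N:H\to H$ are nonexpansive. Weights $\lambda_{n,i}\in[0,1]$ define

$$U_{n,0}=I,\qquad U_{n,i}=\lambda_{n,i}T_iU_{n,i-1}+(1-\lambda_{n,i})I,\qquad W_n=U_{n,N}.\tag{1.5}$$

(4) $\varphi:C\to\mathbb R$ is convex and lower semicontinuous. The bifunction $\Theta:C\times C\to\mathbb R$ vanishes on the diagonal and satisfies:

- (H1) $\Theta(x,y)+\Theta(y,x)\le0$;
- (H2) $\Theta(\cdot,y)$ is concave and upper semicontinuous;
- (H3) $\Theta(x,\cdot)$ is convex.

The *mixed-equilibrium problem* has the solution set

$$\Omega=\{p\in C:\Theta(p,z)+\varphi(z)-\varphi(p)\ge0\ \ \forall z\in C\},$$

and we put $F=\bigcap_i\mathrm{Fix}(T_i)\cap\Omega\cap\mathrm{VI}(C,B)$.

(5) A *kernel* is a pair $(K,\eta)$, where $K:H\to\mathbb R$ is Fréchet differentiable, $\eta:H\times H\to H$ is affine in its first variable, and, for some $\lambda>0$,

$$\eta(x,y)=-\eta(y,x),\qquad\|\eta(x,y)\|\le\lambda\|x-y\|,\qquad\langle K'x-K'y,\eta(x,y)\rangle>0\quad(x\ne y).$$

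If $\eta(x,y)=x-y$, we speak of a *Bregman kernel*. The last condition then says that $K$ is strictly convex.

The kernel and the $T_i$ are defined on $H$ because the iterates below may leave $C$. A nonexpansive $T_i:C\to H$ can be replaced by $T_iP_C$ without changing $F$.

Combettes and Hirstoaga [2] treated equilibrium problems through a resolvent associated with $K=\frac12\|\cdot\|^2$. S. Takahashi and W. Takahashi [3] combined this resolvent with viscosity approximation. Qin et al. [5] added the operator $A$ of Marino and Xu [4], the mappings $W_n$, and a relaxed cocoercive $B$. Ceng and Yao [6] used a general kernel: given $r>0$ and $x$, their auxiliary problem asks for $y=T_rx\in C$ with

$$\Theta(y,z)+\varphi(z)-\varphi(y)+\frac1r\langle K'y-K'x,\eta(z,y)\rangle\ge0\quad\forall z\in C.\tag{1.6}$$

Gao and Guo [1] brought these ingredients together in the scheme

$$\begin{aligned}y_n&=T_rx_n,\\ x_{n+1}&=\alpha_n\gamma f(W_nx_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)W_nP_C(I-s_nB)y_n.\end{aligned}\tag{1.7}$$

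Their Theorem 2.2 asserts strong convergence for steps $s_n\le2m/\mu^2$. Besides conditions on the parameters and a coercivity condition, it requires $K$ to be $\eta$-strongly convex,

$$K(y)-K(x)-\langle K'x,\eta(y,x)\rangle\ge\tfrac\xi2\|x-y\|^2\qquad(\xi>0),\tag{1.8}$$

and $K'$ to be $\nu$-Lipschitzian with $\xi\ge\lambda\nu$. It also requires that $K'$ be weak-to-strong sequentially continuous and that $T_r$ be firmly nonexpansive.

These hypotheses are restrictive in two ways. First, $\xi\ge\lambda\nu$ turns (1.6) back into the Euclidean resolvent (Lemma 1.2). Second, a positive step requires $m>0$, so that $B$ is strongly monotone and $F$ has at most one point; see Saeidi [7].

The difficulty with other kernels is that $T_r$ need not be nonexpansive for the norm in which the $T_i$ are. The results known to us avoid this in one of three ways. Some require every step to be quasinonexpansive for the given norm, as in the general theorem of Aoyama and Kohsaka [8] and the recent $W$-mapping theorem of Sulaver [9]. Some adapt the fixed-point mappings to the same Bregman distance as the resolvent [10, 11]. Others, for monotone inclusions and variational inequalities, insert a projection onto a separating half-space [12–15]. None of them says when (1.7) itself converges with a non-Euclidean kernel.

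To answer this question, write $\eta(z,y)=L_y(z-y)$, where $L_y$ is linear and $\|L_y\|\le\lambda$, and set

$$w(x,y)=L_y^*(K'x-K'y).$$

Then $\langle w(x,y),x-y\rangle>0$ for $x\ne y$, and (1.6) reads

$$\Theta(y,z)+\varphi(z)-\varphi(y)\ge\frac1r\langle w(x,y),z-y\rangle\quad\forall z\in C.\tag{1.9}$$

We call

$$\sigma=\sup_{x\ne y}\ \sin\angle\big(w(x,y),\,x-y\big)\in[0,1]\tag{1.10}$$

the *obliquity* of the kernel. For Bregman kernels this is a known quantity. It is the sine of the operator angle of $K'$ in the sense of Gustafson [16], and $\sigma<1$ is the $\delta$-monotonicity studied by Kovalev [17].

Our results are as follows.

- If $m>\mu\sigma$, we determine the interval of steps for which (1.7) converges for all admissible data and weights (Theorems 2.1 and 2.2; sharpness needs $\dim H\ge2$ and $m\le\mu$). The threshold $\sigma<m/\mu$ has the same form as Gustafson's criterion for positivity of a product of linear operators [16].
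- If $0\le m<\mu\sigma$ and the kernel is a Bregman kernel, no choice of bounded steps and convex weights saves (1.7) (Theorem 2.3).
- A corrected scheme converges for all $m\ge0$ and all kernels that are regular in the sense defined below (Theorem 2.4). The correction itself comes from [12–15].
- In infinite dimensions, deterministic methods can neither replace that correction by resolvent evaluations nor reach $m<0$ (Theorem 2.5).

We first collect the lemmas that we need.

**Lemma 1.1.** *Let $x\in H$ and $r>0$.*

(i) *Problem (1.6) has at most one solution. It has a solution for every Bregman kernel with $K(z)/\|z\|\to\infty$ as $\|z\|\to\infty$.*

(ii) *If $y=T_rx$ and $p\in\Omega$, then $\langle w(x,y),p-y\rangle\le0$ and*

$$\langle x-y,y-p\rangle\ge-\sigma\|x-y\|\,\|y-p\|,\tag{1.11}$$

$$(1-\sigma^2)\|y-p\|^2\le\|x-p\|^2.\tag{1.12}$$

*Proof.* (i) Let $y,y'$ be solutions. Test each inequality at the other solution, add, and use (H1). This gives $\langle K'y-K'y',\eta(y,y')\rangle\le0$, so $y=y'$.

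For existence, put $k=\varphi+r^{-1}(K-\langle K'x,\cdot\rangle)$ and

$$E_z=\{y\in C:\Theta(y,z)+k(z)-k(y)\ge0\},\qquad z\in C.$$

These sets are closed and convex. They are bounded because the upper semicontinuous concave function $\Theta(\cdot,z)-\varphi$ has a continuous affine majorant. Hence they are weakly compact. By (H3) and the convexity of $k$, the convex hull of any $z_1,\dots,z_l\in C$ is covered by $E_{z_1},\dots,E_{z_l}$. Fan's lemma [18] states that compact sets with this covering property have a common point $y$. Now replace $z$ by $y+t(z-y)$, use the convexity of $\Theta(y,\cdot)$ and $\varphi$, divide by $t$, and let $t\downarrow0$. We obtain (1.6).

(ii) By (H1), $\Theta(y,p)+\varphi(p)-\varphi(y)\le0$, so (1.9) gives the first assertion. If $x\ne y$, then $x-y$ is the sum of a positive multiple of $w(x,y)$ and a vector of norm at most $\sigma\|x-y\|$. This proves (1.11). Consequently,

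$$\|x-p\|^2\ge\big(\|x-y\|-\sigma\|y-p\|\big)^2+(1-\sigma^2)\|y-p\|^2.\qquad\square$$

Parts (ii) and (iii) of the next lemma are forms of the classical Kantorovich inequality.

**Lemma 1.2.** (i) *If (1.8) holds and $K'$ is $\nu$-Lipschitzian, then $\sqrt{1-\sigma^2}\ge\xi/(\lambda\nu)$. If also $\xi\ge\lambda\nu$, then $w(x,y)=\xi(x-y)$ and $\sigma=0$.*

(ii) *For a Bregman kernel satisfying (1.8) with $K'$ $\nu$-Lipschitzian, $\sigma\le(\nu-\xi)/(\nu+\xi)$. Equality holds for $K(x)=\frac12\langle Mx,x\rangle$, where $M$ is self-adjoint with least and greatest spectral values $\xi$ and $\nu$.*

(iii) *For the Bregman kernel $K(x)=\|x\|^p/p$, with $p>1$ and $\dim H\ge2$, we have $\sigma=|p-2|/p$.*

*Proof.* Write $d=x-y$ and $w=w(x,y)$.

(i) Adding (1.8) to the same inequality with $x,y$ interchanged gives $\langle w,d\rangle\ge\xi\|d\|^2$. Also $\|w\|\le\lambda\nu\|d\|$. This proves the first claim. If $\xi\ge\lambda\nu$, the two bounds give $\|w-\xi d\|^2\le0$.

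(ii) The Baillon–Haddad theorem [19, Chapter 18], applied to $K-\frac\xi2\|\cdot\|^2$, yields the standard inequality

$$(\nu+\xi)\langle w,d\rangle\ge\|w\|^2+\xi\nu\|d\|^2\ge2\sqrt{\xi\nu}\,\|w\|\,\|d\|,$$

which is the required bound. If $\xi<\nu$ and $e,e'$ are unit eigenvectors of $M$ for $\xi,\nu$, equality holds at $d=\sqrt\nu\,e+\sqrt\xi\,e'$. In general, use approximate eigenvectors.

(iii) For $z\ne0$, the spectrum of $K''(z)$ is $\{\|z\|^{p-2},(p-1)\|z\|^{p-2}\}$. If $0\notin[x,y]$, then $w=Md$ with $M=\int_0^1K''(y+td)\,dt$. The spectrum of $M$ lies between $k$ and $(p-1)k$ for some $k>0$, so (ii) gives the upper bound. If $0\in[x,y]$, the angle is zero. Letting $x\to y\ne0$ along fixed directions and applying the equality case of (ii) to $K''(y)$ gives the lower bound. $\square$

Put $D(y,w)=\{z\in H:\langle w,z-y\rangle\le0\}$. If $\langle w,x-y\rangle>0$, then

$$P_{D(y,w)}x=x-\frac{\langle w,x-y\rangle}{\|w\|^2}\,w,$$

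while $D(y,0)=H$. We call a kernel *regular* if $K'$ is uniformly continuous on bounded sets and one of the following holds:

- (R1) $\sigma<1$;
- (R2) it is a Bregman kernel and, for each $\varepsilon>0$, the quantity $\langle K'x-K'z,x-z\rangle$ is bounded away from zero when $x,z$ range over a bounded set with $\|x-z\|=\varepsilon$.

By Lemma 1.2, every kernel with (1.8) and Lipschitzian $K'$ is regular, whatever its constants. By compactness, so is every Bregman kernel in finite dimensions.

**Lemma 1.3.** *Let the kernel be regular, let $\{x_n\}$ be bounded, let $y_n\in H$, and put $w_n=w(x_n,y_n)$. If $t_n:=\operatorname{dist}(x_n,D(y_n,w_n))\to0$, then $x_n-y_n\to0$ and $w_n\to0$.*

*Proof.* We may assume $x_n\ne y_n$, so that $t_n=\langle w_n,x_n-y_n\rangle/\|w_n\|$. Under (R1), the assertions follow from $t_n\ge\sqrt{1-\sigma^2}\|x_n-y_n\|$ and $\|w_n\|\le\lambda\|K'x_n-K'y_n\|$.

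Under (R2), let $\omega$ be the modulus of continuity of $K'$ on the closed unit neighborhood of $\{x_n\}$. For small $t>0$ and $z=x_n-tw_n/\|w_n\|$, convexity gives

$$K(x_n)+\langle K'x_n,y_n-x_n\rangle+\langle K'y_n,z-y_n\rangle\le K(z)\le K(x_n)+\langle K'x_n,z-x_n\rangle+t\omega(t).$$

Hence $(t-t_n)\|w_n\|\le t\omega(t)$, and so $\limsup\|w_n\|\le\omega(t)$. Letting $t\downarrow0$, we get $w_n\to0$ and $\langle w_n,x_n-y_n\rangle=t_n\|w_n\|\to0$.

Suppose that $\|x_n-y_n\|\ge\varepsilon$ along a subsequence, and take $z_n\in[x_n,y_n]$ at distance $\varepsilon$ from $x_n$. Monotonicity gives $\langle w_n,x_n-y_n\rangle\ge\langle K'x_n-K'z_n,x_n-z_n\rangle$, contradicting (R2). $\square$

**Lemma 1.4** (cf. [9, Theorem 3.1]). *Let $\lambda_{n,i}\in[c,1-c]$ with $c>0$, let $p\in\bigcap_i\mathrm{Fix}(T_i)$, and put $J_n(x)=\sum_i\|T_iU_{n,i-1}x-x\|^2$. Then*

$$\|W_nx-p\|^2\le\|x-p\|^2-c^{N+1}J_n(x),\qquad\|W_nx-x\|^2\le J_n(x),\qquad\|T_ix-x\|^2\le2J_n(x).$$

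*Proof.* Put $t_0=0$, $t_i=\|T_iU_{n,i-1}x-x\|$, and $\Delta_i=\|x-p\|^2-\|U_{n,i}x-p\|^2\ge0$. The identity

$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2\tag{1.13}$$

gives $\Delta_i\ge c\Delta_{i-1}+c^2t_i^2$, and the first assertion follows. The others follow from $\|U_{n,i}x-x\|\le t_i$ and $\|T_ix-x\|\le t_{i-1}+t_i$. $\square$

**Lemma 1.5** (see [20]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\gamma_n)a_n+\gamma_nt_n$ for all large $n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$, and $\limsup t_n\le0$. Then $a_n\to0$.*

We also use two standard facts [19]. By the demiclosedness principle, if $T$ is nonexpansive, $z_n\rightharpoonup p$, and $z_n-Tz_n\to0$, then $Tp=p$. By Minty's lemma, if $B$ is monotone and continuous, then $p\in C$ belongs to $\mathrm{VI}(C,B)$ exactly when $\langle Bz,z-p\rangle\ge0$ for all $z\in C$.

## 2. Iterative schemes and strong convergence

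The convergence theorems apply to any sequences that satisfy the scheme in question. Lemma 1.1(i) gives a sufficient condition for such sequences to exist. We begin with the unchanged scheme (1.7).

**Theorem 2.1.** *Let the kernel have obliquity $\sigma$. Let $B:C\to H$ be $\mu$-Lipschitzian and relaxed $(u,v)$-cocoercive with $m=v-u\mu^2>\mu\sigma$, and let $F\ne\emptyset$. Let $\alpha_n,\beta_n\in(0,1)$, and assume that:*

(i) *$\alpha_n\to0$, $\ 0<\liminf\beta_n\le\limsup\beta_n<1$, and $\limsup\lambda_{n,N}<1$;*

(ii) *$a:=\inf s_n>0$, and every $s=s_n$ satisfies*

$$\mu^2s^2-2ms+\sigma^2\le0,\qquad\text{that is,}\qquad\Big|s-\frac m{\mu^2}\Big|\le\frac{\sqrt{m^2-\mu^2\sigma^2}}{\mu^2}.\tag{2.1}$$

*Then $F$ consists of one point $q$, and sequences $\{x_n\}$, $\{y_n\}$ satisfying (1.7) converge strongly to $q$. Moreover, there is $\varrho\in(0,1)$ such that, for all large $n$,*

$$\|x_{n+1}-q\|\le\varrho\|x_n-q\|+\alpha_n\|Aq-\gamma f(q)\|.\tag{2.2}$$

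*In particular, $\|x_n-q\|=O(\alpha_n)$ if $\alpha_{n+1}/\alpha_n\to1$.*

*Proof.* By (1.4), $B$ is strongly monotone, so $F=\{q\}$. Choose $c>0$ such that $c\le\beta_n\le1-c$ and $\lambda_{n,N}\le1-c$ for all large $n$, and fix such an $n$. Put

$$\rho_n=P_C(I-s_nB)y_n,\qquad\bar x_n=\beta_nx_n+(1-\beta_n)W_n\rho_n,$$

$$X=x_n-q,\quad Y=y_n-q,\quad Z=Y-s_n(By_n-Bq),\quad R=\rho_n-q,\quad V=W_n\rho_n-q.$$

From (1.4), (2.1), and (1.12),

$$\|Z\|^2\le(1-2ms_n+\mu^2s_n^2)\|Y\|^2\le(1-\sigma^2)\|Y\|^2\le\|X\|^2.\tag{2.3}$$

Since $q=P_C(q-s_nBq)$, inequality (1.2) gives $\|R\|^2\le\|Z\|^2-\|Z-R\|^2$. Applying (1.13) to the last level of (1.5) gives $\|V\|^2\le\|R\|^2-c\|R-V\|^2$. One more application of (1.13) yields

$$\begin{aligned}\|\bar x_n-q\|^2&\le\|X\|^2-c^2\big(\|Z-R\|^2+\|R-V\|^2+\|V-X\|^2\big)\\&\le\|X\|^2-\frac{c^2}3\|X-Z\|^2.\end{aligned}\tag{2.4}$$

Next we bound $\|X-Z\|$ from below. We have $X-Z=(x_n-y_n)+s_n(By_n-Bq)$, and hence

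$$\|x_n-y_n\|\le\|X-Z\|+s_n\mu\|Y\|.$$

By (1.11) and (1.4),

$$\begin{aligned}\|X-Z\|\,\|Y\|\ge\langle X-Z,Y\rangle&\ge-\sigma\|x_n-y_n\|\,\|Y\|+s_nm\|Y\|^2\\&\ge-\sigma\|X-Z\|\,\|Y\|+s_n(m-\mu\sigma)\|Y\|^2.\end{aligned}$$

Let $k=2/(a(m-\mu\sigma))$. Since $\|Z\|\le\|Y\|$ by (2.3), we obtain

$$\|Y\|\le k\|X-Z\|,\qquad\|X\|\le(1+k)\|X-Z\|.\tag{2.5}$$

Inserting this into (2.4) gives $\|\bar x_n-q\|\le\varrho_0\|X\|$, where $\varrho_0^2=1-c^2/(3(1+k)^2)<1$.

Now $x_{n+1}=\bar x_n-\alpha_n(AW_n\rho_n-\gamma f(W_nx_n))$. Both $\|V\|$ and $\|W_nx_n-q\|$ are at most $\|X\|$, so

$$\|x_{n+1}-q\|\le\big(\varrho_0+\alpha_n(\|A\|+\gamma\alpha)\big)\|X\|+\alpha_n\|Aq-\gamma f(q)\|.$$

This proves (2.2) for any $\varrho\in(\varrho_0,1)$, and Lemma 1.5 gives $x_n\to q$. By (2.3) and (2.5), $\|Y\|\le2k\|X\|$, so $y_n\to q$. Dividing (2.2) by $\alpha_{n+1}$ gives the rate. $\square$

The kernel enters this proof only through (1.11) and its consequence (1.12). Thus $r$ and the kernel may change arbitrarily with $n$, as long as the obliquities stay at most $\sigma$. Likewise, the case $\sigma=0$ applies to any firmly nonexpansive $T_r$ that fixes $q$, even one defined only on a set containing the iterates.

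We now show that (2.1) is sharp for each individual kernel. Let $|m|\le\mu$. (By (1.4), $m\le\mu$ is automatic unless $C$ is a single point.) Given $q\in H$ and a two-dimensional subspace $\Pi$, let $O$ rotate $\Pi$ through the angle $\chi=\arccos(m/\mu)$ and act as the identity on $\Pi^\perp$. Put

$$Bz=\mu O(z-q).\tag{2.6}$$

Then $\|Bz-Bz'\|=\mu\|z-z'\|$ and (1.4) holds. Hence $B$ satisfies (1.3), and $\mathrm{VI}(H,B)=\{q\}$.

**Theorem 2.2.** *Let $\dim H\ge2$, $|m|\le\mu$, and $r>0$. Fix any kernel, and let $s>0$ satisfy $\mu^2s^2-2ms+\sigma^2>0$. Then there is a problem with a $\mu$-Lipschitzian relaxed $(u,v)$-cocoercive $B$ and $F=\{q\}$, together with constant weights $\lambda_{n,i}=t\in(0,1)$ and a point $x_1\ne q$, such that (1.7) with $s_n\equiv s$ gives $x_n\equiv x_1$ for all choices of $\alpha_n$ and $\beta_n$.*

*Proof.* Put $\theta^2=1-2ms+\mu^2s^2>1-\sigma^2$, with $\theta>0$. By (1.10), there are $x\ne y$ such that the angle $\psi$ between $w=w(x,y)$ and $d=x-y$ satisfies $\cos\psi<\theta$. Choose a unit vector $e\perp w$ with $\langle e,d\rangle=\|d\|\sin\psi$. For $q=y+\ell e$,

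$$\frac{\|x-q\|^2}{\|y-q\|^2}=\cos^2\psi+\Big(\frac{\|d\|}\ell-\sin\psi\Big)^2.$$

We may therefore fix $\ell>0$ with $\|x-q\|<\theta\|y-q\|$. Also $x\ne q$, since $\langle w,x-y\rangle>0=\langle w,q-y\rangle$.

Take $C=H$, $\Theta=0$, and $\varphi(z)=r^{-1}\max\{0,\langle w,z-y\rangle\}$. Then $q\in\Omega$, and $T_rx=y$ by (1.9). Define $B$ by (2.6) with $\Pi=\operatorname{span}\{d,e\}$, and identify $\Pi$ with the complex plane. The vector $Z=y-sBy-q$ lies in $\Pi$ and has norm $\theta\|y-q\|$. Hence $x-q=\zeta Z$ for a complex number $\zeta$ with $|\zeta|<1$.

Let $t=(1+|\zeta|)/2$, let $T_i=I$ for $i<N$, and put

$$T_Nz=q+\frac{\zeta-1+t}t\,P_\Pi(z-q).$$

This mapping is nonexpansive because $|\zeta-1+t|\le|\zeta|+1-t=t$. We have $F=\{q\}$ and $W_n(y-sBy)=q+\zeta Z=x$. With $A=I$, $\gamma=1$, $f\equiv x$, and $x_1=x$, scheme (1.7) gives $x_n=x$ for all $n$. $\square$

For $\dim H\ge2$ and $|m|\le\mu$, Theorems 2.1 and 2.2 decide every constant positive step, except for the single value $s=m/\mu^2$ when $m=\mu\sigma>0$. We leave that value open. Theorem 2.2 is free to choose the weight $t$. Below the threshold $m=\mu\sigma$, this freedom is not needed.

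**Theorem 2.3.** *Fix a Bregman kernel and numbers $r,b>0$, and let $0\le m<\mu\sigma$. There is a problem with a $\mu$-Lipschitzian relaxed $(u,v)$-cocoercive $B$ and $F=\{q\}$, and a point $x_1$, with the following property. For all $s_n\in[0,b]$, all $\lambda_{n,i}\in[0,1]$, and all $\alpha_n,\beta_n\ge0$ with $\alpha_n+\beta_n\le1$, the sequence (1.7) stays at a positive distance from $q$.*

*Proof.* Choose $x\ne y$ such that the angle $\psi$ between $w=K'x-K'y$ and $d=x-y$ satisfies $\sin\psi>m/\mu=\cos\chi$. Then $\pi/2<\chi+\psi<\pi$. In $\Pi=\operatorname{span}\{w,d\}$, let $e$ be the unit vector at angle $\chi$ from $d$, on the side opposite to $w$. Then $\langle w,e\rangle<0$.

The continuous function $t\mapsto\langle K'(y+td),e\rangle$ therefore attains its maximum over $[0,1]$ at some $t_0<1$. Replacing $y$ by $y+t_0d$, which preserves the direction of $x-y$, we get

$$\langle K'x'-K'y,e\rangle\le0\quad\forall x'\in J:=[y,x].\tag{2.7}$$

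Take $C=H$, $\Theta=0$, $T_i=I$, and

$$q=y+\frac{\|x-y\|}{b\mu}\,e,\qquad\varphi(z)=\frac1r\max_{x'\in J}\langle K'x'-K'y,z-y\rangle.$$

The function $\varphi$ is continuous, convex, and nonnegative. It vanishes at $y$ and, by (2.7), at $q$. Thus $q\in\Omega$, and (1.9) shows that $T_rx'=y$ for every $x'\in J$.

Define $B$ by (2.6), with $O$ carrying $e$ to the direction of $x-y$. Then $F=\{q\}$ and

$$y-sBy=y+\frac sb(x-y)\in J\qquad(0\le s\le b).$$

With $A=I$, $\gamma=1$, $f\equiv y$, and $x_1=y$, induction gives $x_n\in J$ for all $n$. Finally, $q\notin J$ because $0<\chi\le\pi/2$. $\square$

To pass the threshold, we replace the resolvent step and the forward step by projections onto the half-spaces that they determine. For the resolvent this device is due to Solodov and Svaiter [12], and for general kernels to Bùi and Combettes [14] and Giselsson [15]. For the forward step it appears in Solodov and Tseng [13]. The resulting scheme is

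$$\begin{aligned}&y_n=T_rx_n,\qquad w_n=w(x_n,y_n),\qquad\hat y_n=P_{D(y_n,w_n)}x_n,\qquad z_n=P_C\hat y_n,\\&\rho_n=P_C(I-s_nB)z_n,\qquad w_n'=z_n-\rho_n-s_n(Bz_n-B\rho_n),\qquad\hat\rho_n=P_{D(\rho_n,w_n')}z_n,\\&x_{n+1}=\alpha_n\gamma f(W_nx_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)W_n\hat\rho_n.\end{aligned}\tag{2.8}$$

It still solves one auxiliary problem per step. When $\sigma=0$, we have $z_n=y_n$. The concluding part of the next proof is the usual viscosity argument; compare [8, 9].

**Theorem 2.4.** *Let the kernel be regular, and let $B:C\to H$ be monotone and $\mu$-Lipschitzian. (This includes $\mu$-Lipschitzian relaxed $(u,v)$-cocoercive mappings with $m\ge0$.) Let $F\ne\emptyset$, and assume that, for some $c>0$:*

(i) *$\alpha_n\in(0,1)$, $\alpha_n\to0$, and $\sum\alpha_n=\infty$;*

(ii) *$\beta_n\in[0,1-c]$, $\lambda_{n,i}\in[c,1-c]$, and $s_n\in[a,b]\subset(0,1/\mu)$.*

*Then sequences $\{x_n\}$, $\{y_n\}$ satisfying (2.8) converge strongly to the unique $q\in F$ with*

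$$\langle(A-\gamma f)q,p-q\rangle\ge0\quad\forall p\in F.\tag{2.9}$$

*Proof.* The set $F$ is closed and convex, by (H2), Minty's lemma, and the nonexpansiveness of the $T_i$. The mapping $G=A-\gamma f$ is Lipschitzian and strongly monotone with constant $\tau=\bar\gamma-\gamma\alpha$. So (2.9) has a unique solution $q$.

First we check that both half-spaces contain $F$. For $D(y_n,w_n)$ this is Lemma 1.1(ii). The characterization of $P_C$ and the monotonicity of $B$ give

$$\langle w_n',z-\rho_n\rangle\le s_n\langle B\rho_n,z-\rho_n\rangle\le s_n\langle Bz,z-\rho_n\rangle\quad\forall z\in C.\tag{2.10}$$

The right side is nonpositive for $z\in\mathrm{VI}(C,B)$, so $F\subset D(\rho_n,w_n')$. Moreover,

$$\langle w_n',z_n-\rho_n\rangle\ge(1-b\mu)\|z_n-\rho_n\|^2,\qquad\|w_n'\|\le2\|z_n-\rho_n\|,$$

whence

$$\|z_n-\hat\rho_n\|\ge\tfrac12(1-b\mu)\|z_n-\rho_n\|.\tag{2.11}$$

Put $e_n=\|x_n-q\|$, $h_n=W_n\hat\rho_n$, and

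$$\delta_n=\|x_n-\hat y_n\|^2+\|\hat y_n-z_n\|^2+\|z_n-\hat\rho_n\|^2+c^{N+1}J_n(\hat\rho_n).$$

Three applications of (1.2), followed by Lemma 1.4, give

$$\|h_n-q\|^2\le e_n^2-\delta_n.\tag{2.12}$$

Write $x_{n+1}=\bar x_n-\alpha_ng_n$, where

$$\bar x_n=\beta_nx_n+(1-\beta_n)h_n,\qquad g_n=Ah_n-\gamma f(W_nx_n).$$

Then $\|\bar x_n-q\|^2\le e_n^2-c\delta_n$.

Below, $M$ denotes constants independent of $n$. By Lemma 1.4, $\|x_n-\hat\rho_n\|$ and $\|x_n-h_n\|$ are at most $M\sqrt{\delta_n}$. So is $\|W_nx_n-x_n\|$, which does not exceed their sum. Therefore

$$\|g_n-Gx_n\|+\|\bar x_n-x_n\|\le M\sqrt{\delta_n},\qquad\|g_n\|\le M(1+e_n),$$

and consequently

$$\langle g_n,\bar x_n-q\rangle\ge\tau e_n^2+\langle Gq,x_n-q\rangle-M\sqrt{\delta_n}\,(1+e_n).$$

Expand $\|\bar x_n-q-\alpha_ng_n\|^2$ and apply Young's inequality to the term containing $\alpha_n\sqrt{\delta_n}$. We find

$$e_{n+1}^2\le(1-2\tau\alpha_n)e_n^2-\frac c2\delta_n-2\alpha_n\langle Gq,x_n-q\rangle+M\alpha_n^2(1+e_n^2).$$

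For all large $n$, it follows that

$$e_{n+1}^2\le(1-\tau\alpha_n)e_n^2+\alpha_nt_n,\qquad t_n=-2\langle Gq,x_n-q\rangle+M\alpha_n-\frac{c\,\delta_n}{2\alpha_n}.\tag{2.13}$$

Since $t_n\le\frac\tau2e_n^2+M$, induction shows that $\{x_n\}$ is bounded.

Next we show that $\limsup t_n\le0$. Otherwise there is a subsequence along which $t_n\ge\varepsilon>0$ and $x_n\rightharpoonup p$. Along it, (2.13) forces $\delta_n\le M\alpha_n\to0$. Lemma 1.3 gives $x_n-y_n\to0$ and $w_n\to0$, while (2.11) gives $z_n-\rho_n\to0$ and $w_n'\to0$. Thus $y_n$, $\rho_n$, and $\hat\rho_n$ all converge weakly to $p$, and $p\in C$.

The function $\Theta(\cdot,z)-\varphi$ is weakly upper semicontinuous, so passing to the limit in (1.9) gives $p\in\Omega$. Dividing (2.10) by $s_n\ge a$ and passing to the limit gives $p\in\mathrm{VI}(C,B)$, by Minty's lemma. Lemma 1.4 and demiclosedness give $T_ip=p$ for each $i$. Hence $p\in F$, and (2.9) leads to the contradiction $\varepsilon\le-2\langle Gq,p-q\rangle\le0$.

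Lemma 1.5 now gives $x_n\to q$. Finally, $\delta_n\le e_n^2\to0$ by (2.12), so $y_n\to q$ by Lemma 1.3. $\square$

Scheme (2.8) evaluates $K'$ outside the auxiliary problem, and Theorem 2.4 stops at $m=0$. We now show that neither feature is a defect of this particular scheme.

A *deterministic method with oracle $\mathcal O$* is any rule which, for $n=1,2,\dots$, produces a query point $z_n$ in the domain of $\mathcal O$ and an output $x_n\in H$ from the answers $\mathcal O(z_1),\dots,\mathcal O(z_{n-1})$. No linearity or continuity is required. The rule may use all data common to the class of problems considered. Methods with several queries per iteration are included by repeating outputs.

The proof below combines the resisting oracles of Nemirovsky and Yudin [21] with a diagonal argument of the kind used by Gold [22].

**Theorem 2.5.** *Let $H$ be infinite dimensional.*

(i) *Let $r,\sigma_0>0$, $C=H$, $B=0$, $\Theta=0$, and $N=1$. There is an orthogonal projection $T_1$ with the following property. For every deterministic method with oracle $T_r$, there are a convex quadratic $\varphi$ and a strongly convex quadratic Bregman kernel with $\sigma\le\sigma_0$ such that $F\ne\emptyset$ and the outputs do not converge weakly to a point of $F$.*

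(ii) *Let $v<u\mu^2$. There is a closed subspace $C$ with the following property. For every deterministic method with oracle $B$, there is a $\mu$-Lipschitzian relaxed $(u,v)$-cocoercive $B:C\to H$ such that $\mathrm{VI}(C,B)$ is a single point and the outputs do not converge weakly to it.*

*Proof.* Write $H=E\oplus E$, and let $z_n^1\in E$ denote the first component of $z_n$. Fix an orthonormal sequence $e_0,e_1,\dots$ in $E$ whose closed span $E_0$ has infinite codimension.

(i) Let $T_1(x,y)=(x,0)$ and $0<\varepsilon<\min\{1,\sigma_0/2\}$. For mutually orthogonal vectors $p_n\in E$ of norm at most one, to be chosen below, put

$$Qx=\varepsilon\sum_{n\ge1}\langle p_n,x\rangle e_n,\qquad g=\varepsilon\sum_{n\ge1}4^{-n}e_n,$$

$$K(x,y)=\tfrac12\|x\|^2+\tfrac12\|y-Qx\|^2,\qquad\varphi(x,y)=\tfrac1{2r}\|y-Qx+g\|^2.$$

Since $\|Q\|\le\varepsilon$, the spectrum of $K''$ lies in $[(1-\varepsilon)^2,(1+\varepsilon)^2]$. Lemma 1.2(ii) gives $\sigma\le2\varepsilon\le\sigma_0$. The point $T_rz$ minimizes $r\varphi+K(\cdot-z)$. Using the coordinates $(x,y-Qx)$, we obtain

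$$T_r(x,y)=\big(x,\tfrac12(y+Qx-g)\big),\qquad F=\{(x,0):\langle p_n,x\rangle=4^{-n}\ \ \forall n\ge1\}.\tag{2.14}$$

Run the method. At step $n$, once $z_n$ and $x_n$ are known, choose orthonormal vectors $\omega_n,\omega_n'\in E$ orthogonal to $z_1^1,\dots,z_n^1$ and to all earlier $\omega_k,\omega_k'$. Declare step $1$ *marked*. Declare step $n>1$ marked if $\|x_n\|>j$, where $j$ is the latest marked step before $n$. Set

$$p_n=\begin{cases}2^{-n}\omega_n,&n\text{ unmarked},\\[2pt]\dfrac{4^{-n}}{n+1}\,\omega_n+2^{-n}\omega'_{n^+},&n\text{ marked}.\end{cases}$$

Here $n^+$ is the next marked step, and the last term is omitted if there is none.

The vectors $\omega_k,\omega_k'$ with $k\ge n$ are orthogonal to $z_n^1$. Hence $Qz_n^1$, and with it $T_rz_n$, is determined by the choices made before step $n$. The construction is therefore well defined, and its answers are those of the final problem.

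The $p_n$ are nonzero, mutually orthogonal, and of norm at most one. Also $\|p_n\|\ge2^{-n}$ with at most one exception. So $\sum4^{-n}p_n/\|p_n\|^2$ converges, and $F\ne\emptyset$ by (2.14).

If infinitely many steps are marked, then $\{x_n\}$ is unbounded and does not converge weakly. Otherwise let $j$ be the last marked step. Then $\|x_n\|\le j$ for all $n>j$, whereas every $(x,0)\in F$ satisfies $\langle\omega_j,x\rangle=j+1$. So no point of $F$ is a weak limit of $\{x_n\}$.

(ii) Let $C=E\times\{0\}$, and choose $\varepsilon\in(0,\mu)$ with $\varepsilon+u\varepsilon^2\le u\mu^2-v$. For a $1$-Lipschitzian function $h:E\to\mathbb R$, put

$$B(x,0)=\big(\varepsilon h(x)e_0,\ \sqrt{\mu^2-\varepsilon^2}\;x\big).$$

This mapping is $\mu$-Lipschitzian. For $z,z'\in C$,

$$\langle Bz-Bz',z-z'\rangle+u\|Bz-Bz'\|^2\ge\big(u(\mu^2-\varepsilon^2)-\varepsilon\big)\|z-z'\|^2\ge v\|z-z'\|^2,$$

so (1.3) holds. Also $\mathrm{VI}(C,B)=h^{-1}(0)\times\{0\}$.

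Let $a_0=0$ and $a_i=e_0+e_i$ for $i\ge1$. For vectors $b_i\in E\cap E_0^\perp$ of norm at most one, define $h=\inf_{i\ge0}h_i$, where $h_i\ge0$ and

$$h_i(x)^2=\|x-a_i\|^2+1-2\langle x,b_i\rangle=\|x-a_i-b_i\|^2+1-\|b_i\|^2.\tag{2.15}$$

Each $h_i$ is $1$-Lipschitzian, and so is $h$. The points $a_i+b_i$ are at mutual distances at least $\sqrt2$, so at most one $h_i$ is smaller than $1/2$ at any given point. Hence the zeros of $h$ are exactly the points $a_i+b_i$ with $\|b_i\|=1$.

Run the method. At step $n$, choose a unit vector $\omega_n\in E$ orthogonal to $E_0$, to $z_1^1,\dots,z_n^1$, and to the earlier $\omega_k$. Give the step the label $0$ if $\langle x_n,(e_0,0)\rangle>1/2$. Otherwise its label is one plus the number of earlier steps labeled $0$. If $n_1<n_2<\cdots$ are the steps with label $i$, put

$$b_i=\sum_{l\ge1}2^{-l/2}\omega_{n_l},$$

where the sum may be finite or empty. By the first expression in (2.15), $Bz_n$ is determined by the choices made before step $n$, so the construction is consistent. Moreover, $\|b_i\|=1$ exactly when the label $i$ occurs infinitely often.

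Suppose that the label $0$ occurs infinitely often. Then every other label occurs finitely often, and the unique solution is $q=(b_0,0)$. We have $\langle q,(e_0,0)\rangle=0$, while $\langle x_n,(e_0,0)\rangle>1/2$ infinitely often.

Otherwise all late steps carry one label $i\ge1$, and the unique solution is $q=(a_i+b_i,0)$. Now $\langle q,(e_0,0)\rangle=1$, while $\langle x_n,(e_0,0)\rangle\le1/2$ for all large $n$. In both cases, $\{x_n\}$ does not converge weakly to $q$. $\square$

Part (ii) does not conflict with convergence results for cohypomonotone inclusions such as [23]. Those impose the weakened monotonicity on the sum of $B$ and the normal cone of $C$, whereas (1.3) concerns $B$ alone.

**Corollary 2.6.** *Suppose that (1.8) holds and that $K'$ is $\nu$-Lipschitzian with $\xi\ge\lambda\nu$. Let $B$ be $\mu$-Lipschitzian and relaxed $(u,v)$-cocoercive, let $F\ne\emptyset$, and assume condition (i) of Theorem 2.1. If $0<a\le s_n\le2(v-u\mu^2)/\mu^2$, then sequences satisfying (1.7) converge strongly to the only point of $F$, and (2.2) holds.*

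*Proof.* Lemma 1.2(i) gives $\sigma=0$, so Theorem 2.1 applies. $\square$

This is the conclusion of [1, Theorem 2.2], with the weights bounded away from one as in [1, Lemma 2.1]. It needs neither the weak-to-strong continuity of $K'$, nor $\sum\alpha_n=\infty$, nor any condition on the variation of $s_n$ or $\lambda_{n,i}$. The statement in [1] also permits $a=0$. That case has to be excluded, since $s_n\equiv0$ removes $B$ from the scheme.

**Corollary 2.7.** *Let $B$ be $\mu$-Lipschitzian and relaxed $(u,v)$-cocoercive with $0<m<\mu$. Let $F\ne\emptyset$ and $s_n\equiv m/\mu^2$, and assume condition (i) of Theorem 2.1. Then (1.7) is well defined and converges strongly to the only point of $F$ for each of the following Bregman kernels:*

(a) *$K$ satisfies (1.8), $K'$ is $\nu$-Lipschitzian, and $\dfrac\nu\xi<\dfrac{\mu+m}{\mu-m}$;*

(b) *$K(x)=\|x\|^p/p$ with $\dfrac{2\mu}{\mu+m}<p<\dfrac{2\mu}{\mu-m}$.*

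*If $\dim H\ge2$, the bound in (a) cannot be increased, and neither endpoint in (b) can be moved outward.*

*Proof.* The iterates exist by Lemma 1.1(i). By Lemma 1.2, each condition gives $\sigma<m/\mu$, so Theorem 2.1 applies. For a quadratic kernel whose spectral ratio exceeds the bound in (a), or for $p>1$ outside the closed interval in (b), Lemma 1.2 gives $\sigma>m/\mu$. Theorem 2.3 then supplies a counterexample. $\square$
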